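# Zeroth-Order Online Optimization with Sliding-Window Minibatches: Minimax Regret and Dimension-Free Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization in $m$ variables under hybrid minibatch feedback. In each of $T$ rounds, the learner chooses a decision and $q_1$ nearby points, and sees the values of the last $q_2$ losses at these points. Liu, Chen, Chen and Hero announced the regret bound $O(\sqrt{(1+m/(q_1q_2))T})$ for this feedback, but their proof treats correlated estimates as uncorrelated. We show, with a different algorithm, that this is nevertheless the minimax regret for large $T$, even for adversarial and nonsmooth losses. In particular, two points per round and a window of length $O(m)$ remove the dimension from the leading term. The upper bound holds in every norm. For $q_1q_2\ge 80m$, we determine the minimax regret on the Euclidean ball at every horizon: up to logarithmic factors, it is $\min\{T,\sqrt{mT/q_1},\sqrt T+m^{3/2}/q_1\}$.

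## 1 Introduction

Zeroth-order methods for online convex optimization use function values in place of gradients, and they pay for this with a power of the dimension. In Euclidean geometry, gradients give regret of order $\sqrt T$. Two values per loss give $\sqrt{mT}$, which is optimal (Agarwal et al., 2010; Duchi et al., 2015; Shamir, 2017). The same factor $\sqrt m$ appears in bounds for the simplex (Akhavan et al., 2022).

In their work on zeroth-order online ADMM (ZOO-ADMM), Liu et al. (2018) proposed a way around this factor. Each query point is evaluated on a sliding window of $q_2$ recent losses. They asserted that $q_1$ directions then do the work of $q_1q_2$ directions. This would be valuable whenever deploying a new point is expensive and scoring it on stored data is cheap. Their argument has an error, which we explain in Sec. 2.1.

Known results give reasons to doubt the assertion itself. With $q_1$ directions per round, measuring one gradient takes $m/q_1$ rounds. A first-order learner with this delay has regret of order $\sqrt{mT/q_1}$ (Weinberger and Ordentlich, 2002), which is no improvement. Batching avoids the delay penalty for smooth i.i.d. losses (Dekel et al., 2012), but that argument needs both properties. Moreover, a fixed nonsmooth function can require nearly $m^2$ evaluations (Kerger, 2026; Zhang et al., 2026), and a window cannot help when all losses coincide.

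We show that these obstacles affect only a lower-order term. Our contributions are as follows.

- We attain regret $O(\sqrt{(1+m/(q_1q_2))T})$, plus a term polynomial in $m$ and $\log T$, for adversarial Lipschitz convex losses. In a general norm, the bound is scaled by the usual mirror descent constants.
- We prove that the leading term is optimal up to a universal constant, for all $q_1$ and $q_2$.
- For long windows, we reduce the additive term to $m^{3/2}/q_1$, which is optimal up to logarithms. This determines the minimax regret at every horizon.

Our algorithm builds on continuous exponential weights (Hazan et al., 2007) and on exploration in a local ellipsoid (Abernethy et al., 2008; Bubeck and Eldan, 2015). Its treatment of delay is related to optimism (Flaspohler et al., 2021). Its surrogates are related to the density updates of Paes Leme et al. (2022) and the quadratic surrogates of van Erven and Koolen (2016). The results concern feedback, and we make no claim about running time.

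## 2 Minibatches: from Directions to Windows

The problem of Liu et al. (2018) has losses $f(x;w_t)+\phi(y)$ and a constraint $Ax+By=c$, with $A$ or $B$ invertible. Eliminating one variable enforces the constraint exactly and leaves convex Lipschitz losses $f_t$ on a convex set $\mathcal X\subset\mathbb R^m$. We work with this reduced form.

In round $t$, the learner chooses points $x_t$ and $x_t+\beta z_{t,1},\dots,x_t+\beta z_{t,q_1}$ in $\mathcal X$. It then observes $f_t,f_{t-1},\dots,f_{t-q_2+1}$ at these points, omitting nonpositive indices. Its cumulative regret is

$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^T f_t(x).$$

Our $\beta$ can be arbitrarily small, so the upper bounds also hold when the learner pays its average loss over the query points.

### 2.1 Background on the hybrid minibatch

ZOO-ADMM uses the estimate

$$\frac1{q_1q_2}\sum_{j=1}^{q_1}\sum_{i=0}^{q_2-1}\frac{f_{t-i}(x_t+\beta z_{t,j})-f_{t-i}(x_t)}{\beta}\,z_{t,j}.$$

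The proof of Corollary 3 in Liu et al. (2018) divides the variance of one summand by $q_1q_2$. However, summands that share a direction are correlated. If all losses coincide, the estimate does not depend on $q_2$.

In fact, no algorithm achieves the announced bound without a dimension-dependent additive term. Take $q_1=1$, $q_2=m$, and a fixed linear loss on the unit ball with a uniformly random unit gradient. During $T\le m/8$ rounds, the learner sees a projection of the gradient with expected squared length at most $1/4$. Its regret is therefore at least $T/2$.

### 2.2 Motivation of the algorithm

Divide time into blocks, and linearize the losses of a block at a common anchor $a$. Write $g_t=\nabla f_t(a)$ and $G=\sum_t g_t$. The window allows us to estimate $G$ during the next block. Learning from this delayed information costs a multiple of $G^\top\Sigma G$, where $\Sigma$ describes the local geometry.

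The first idea is to earn this cost back within the block. Let $\hat g_s$ be immediate unbiased estimates of $g_s$, and displace the decision in round $t$ by $-\alpha\Sigma\sum_{s<t}\hat g_s$. The expected change in linearized loss is

$$-\alpha\sum_t\sum_{s<t}g_t^\top\Sigma g_s=-\frac\alpha2G^\top\Sigma G+\frac\alpha2\sum_t g_t^\top\Sigma g_t. \tag{1}$$

The large variance of the estimates does not appear in (1).

That variance does matter when a displacement crosses a kink of the loss. The second idea is that a kink also raises the comparator's loss. For a convex $f$ and $\delta=\nabla f(x)-\nabla f(a)$, the tangent inequalities at $a$ and $x$ give

$$f(u)-f(a)\ge\langle\nabla f(a),u-a\rangle+\langle\delta,u-x\rangle_+\qquad(u\in\mathcal X), \tag{2}$$

where $s_+=\max\{s,0\}$. We use the window to measure one randomly chosen $\delta$ per block. The resulting hinge pays, in expectation, for all kinks crossed in the block.

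## 3 Algorithm and Convergence Analysis

We use three assumptions. The norm $\|\cdot\|$ is arbitrary, and $\|\cdot\|_*$ is its dual.

- *Assumption A:* $\mathcal X$ is compact and convex with nonempty interior. A known continuous function $\Psi:\mathcal X\to[0,D^2]$ is 1-strongly convex for $\|\cdot\|$.
- *Assumption B:* The losses are fixed before the game. They are convex and $L$-Lipschitz on $\mathcal X$ for $\|\cdot\|$.
- *Assumption C:* Function values are exact, and $1\le q_1\le m$.

With gradients, mirror descent has regret $O(LD\sqrt T)$ under these assumptions. Throughout, $\ell=\log(3mT)$, and $C,c$ denote positive universal constants.

**Theorem 1.** *Under Assumptions A–C, there is an algorithm with the following guarantees.*

*(a) For every window length $q_2$,*

$$\mathrm{Regret}_T\le CLD\left[\sqrt{\Big(1+\frac m{q_1q_2}\Big)T}+m^7\ell^6\right].$$

*(b) If $q_1q_2\ge80m$, then*

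$$\mathrm{Regret}_T\le CLD\left[\sqrt T+\frac{m^{3/2}\ell^{5/2}}{q_1}\right].$$

**Proof:** See Secs. 7.1–7.4. ∎

We describe the algorithm for $q_2\ge8$ in terms of directional derivatives. Sec. 7.3 covers shorter windows, and Sec. 7.4 replaces derivatives by function values.

Rescale so that $L=D=1$. Strong convexity then bounds the diameter of $\mathcal X$ by $\sqrt8<3$. Use coordinates in an Auerbach basis, so that $\|e_i\|=1$ and $|u_i|\le\|u\|$. Set

$$d=\lceil m/q_1\rceil,\qquad b=\min\{\lfloor q_2/2\rfloor,20d\},\qquad \nu=1+\frac m{bq_1},$$

$$\lambda=\sqrt{\nu T}+C_3\nu^{3/2}b\sqrt m\,\ell^{5/2},\qquad \eta=\frac{m\ell}\lambda,\qquad \sigma^2=\frac2{m\ell},$$

$$\alpha=10C_0\nu\eta,\qquad\Gamma=C_1\ell\sqrt\nu\,b\sigma,\qquad r=C_2\ell\alpha\Gamma.$$

The large universal constants $C_0,C_1,C_2,C_3$ are chosen in that order.

Time is divided into blocks $I_1,I_2,\dots$ of length $b$. In block $n$, the algorithm holds a density $\mu_n$ on $\mathcal X$, with mean $a_n$ and covariance $\Sigma_n$. Define

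$$|v|_n=(v^\top\Sigma_nv)^{1/2},\qquad[x]_n=(x^\top\Sigma_n^{-1}x)^{1/2},\qquad\mathcal E_n=\{x:[x-a_n]_n\le r\}.$$

For $t\in I_n$, put $g_t=\nabla f_t(a_n)$, and let $G_n=\sum_{t\in I_n}g_t$. A *sketch* of a gradient $g$ is

$$S_n(g)=\frac{5m}{q_1}\sum_{j=1}^{q_1}\langle g,\Sigma_n^{1/2}w_j\rangle\,\Sigma_n^{-1/2}w_j,$$

where $(w_j)$ is a fresh uniformly random orthonormal frame. It uses $q_1$ directional derivatives.

**Algorithm 1.** Start with $\mu_1=\mu_2\propto e^{-\eta\lambda\Psi}$ and $a_0=p_1=a_1$. For $n=1,2,\dots$:

1. In each round $t\in I_n$, draw one of five types uniformly and independently. In the first block, types 2–4 measure nothing.
   - *Type 1.* Play $a_n$ and compute $\hat g_t=S_n(g_t)$. For all other types, $\hat g_t=0$.
   - *Type 2.* Play $a_{n-1}$ and compute $S_{n-1}(G_{n-1})$.
   - *Type 3.* Play $a_{n-1}$ and measure coordinates of $\nabla f_{\tau_{n-1}}(a_{n-1})$.
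   - *Type 4.* Play $p_n$ and measure coordinates of $\nabla f_{\tau_{n-1}}(p_n)$.
   - *Type 5.* Play $4a_n-2a_{n-1}-p_n-5\alpha\Sigma_n\sum_{s\in I_n,\,s<t}\hat g_s$.
2. If $n\ge2$, divide the sum of the type 2 sketches by $b$. Project it radially onto $\{v:|v|_{n-1}\le\Gamma\}$ to obtain $\hat G_{n-1}$. With $K_{n-1}$ defined below, set
$$h_{n-1}(u)=\langle\hat G_{n-1},u-a_{n-1}\rangle+K_{n-1}(u),\qquad \mu_{n+1}\propto\mu_ne^{-\eta h_{n-1}}.$$
3. Draw $\tau_n$ uniformly from $I_n$ and set $p_{n+1}=x_{\tau_n}$.

Every loss used is in the window, since $2b\le q_2$. Each round needs at most $q_1+1$ numbers: the values of one loss, or of one block sum.

The *kink term* $K_n$ is built during block $n+1$ from

$$\delta_n=\nabla f_{\tau_n}(x_{\tau_n})-\nabla f_{\tau_n}(a_n).$$

If $b=20d$, let $\chi_n$ indicate that block $n+1$ has at least $d$ rounds of each of types 3 and 4. In that event all of $\delta_n$ can be measured. With $\pi=\Pr(\chi_n=1)$, set

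$$K_n(u)=\frac{b\chi_n}\pi\langle\delta_n,u-x_{\tau_n}\rangle_+. \tag{3}$$

If $b<20d$, draw independent uniform coordinates $i,j$. Let $\chi_n$ indicate at least two rounds of each of types 3 and 4, which suffices to measure these coordinates. Again write $\pi=\Pr(\chi_n=1)$, and set

$$K_n(u)=\frac{\gamma b\chi_n}\pi\,\omega_i(u)\Big(1+\frac{\omega_j(u)}6\Big),\qquad \omega_i(u)=m\,\delta_{n,i}\,(u-x_{\tau_n})_i. \tag{4}$$

Here $\gamma=c_4/(m^3\sqrt{b\ell})$ for a small universal $c_4$. In both cases $\pi\ge c$: by Chebyshev's inequality in the first case, and because $b\ge4$ in the second.

Three safeguards keep the algorithm well defined.

- If $p_n\notin\mathcal E_n$, replace $p_n$ by $a_n$ and set $K_{n-1}=0$.
- If a type 5 point is outside $\mathcal E_n$, play $a_n$.
- If $\frac\lambda2\Psi+K_1+\dots+K_n$ is not convex on $\mathcal X$, set $K_n=0$.

## 4 Optimality and Special Cases

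Let $\mathcal R_T$ be the minimax regret for 1-Lipschitz convex losses on the Euclidean unit ball. The following bound remains valid when the additional queries are adaptive and may lie anywhere in the ball.

**Theorem 2.** *For all $m,T,q_2\ge1$ and $1\le q_1\le m$,*

$$\mathcal R_T\ge c\min\left\{T,\sqrt{\Big(1+\frac m{q_1q_2}\Big)T}\right\}+\frac c{\log(3m)}\min\left\{T,\sqrt{\frac{mT}{q_1}},\frac{m^{3/2}}{q_1}\right\}.$$

**Proof:** See Sec. 7.5. ∎

The first term extends the multi-point lower bound of Duchi et al. (2015) to interleaved queries. The second follows from the fixed-function lower bound of Zhang et al. (2026).

**Corollary 1.** *(a) If $\sqrt T\ge m^7\ell^6$, then $\mathcal R_T=\Theta\big(\sqrt{(1+m/(q_1q_2))T}\big)$, with universal constants.*

*(b) If $q_1q_2\ge80m$, then for every $T$, up to powers of $\ell$,*

$$\mathcal R_T\asymp\min\left\{T,\ \sqrt{\frac{mT}{q_1}},\ \sqrt T+\frac{m^{3/2}}{q_1}\right\}.$$

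**Proof:** See Sec. 7.6. ∎

For two-point feedback ($q_1=1$), this gives four regimes, with logarithms omitted.

| Horizon | $T\le m$ | $m\le T\le m^2$ | $m^2\le T\le m^3$ | $T\ge m^3$ |
|---|---|---|---|---|
| $q_2=1$ | $T$ | $\sqrt{mT}$ | $\sqrt{mT}$ | $\sqrt{mT}$ |
| $q_2\ge80m$ | $T$ | $\sqrt{mT}$ | $m^{3/2}$ | $\sqrt T$ |

For the smooth-plus-regularizer objectives of ZOO-ADMM, the additive term is much smaller than in Theorem 1(a).

**Corollary 2.** *In addition to Assumptions A–C, suppose $f_t=f_t^0+\psi$. Let $f_t^0$ be convex and $L_g$-smooth for $\|\cdot\|$, and let $\psi$ be known, convex and $L$-Lipschitz. For every $q_2$, there is an algorithm with*

$$\mathrm{Regret}_T\le CLD\sqrt{1+\frac m{q_1q_2}}\left[\sqrt T+\frac{m^{3/2}\ell^{5/2}}{q_1}\right]+\frac{CL_gD^2m^2\ell^4}{q_1^2}.$$

**Proof:** See Sec. 7.6. ∎

## 5 Applications

**Black-box model blending.** Suppose a server scores submitted blending weights on its recent private data. On the simplex, take the $\ell_1$ norm and shifted negative entropy, so that $D^2=\log m$. Two submissions per round and a window of $80m$ losses give the leading term $O(L\sqrt{T\log m})$. This is the rate of exponentiated gradient with full gradients.

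**Stochastic optimization.** For i.i.d. losses, $x_t$ is independent of $f_t$. By convexity, each upper bound above, divided by $T$, bounds the expected optimization error of the average decision.

## 6 Conclusion

For large horizons, the minimax regret under hybrid minibatch feedback depends on directions and observations only through $q_1q_2$, up to constants. Neither smoothness nor independence of the losses is needed. For long windows, we also determined the regret at every horizon up to logarithms. For short windows, the additive term in Theorem 1(a) is not optimized, and its correct order remains open.

## 7 Supplementary Material

### 7.1 Key Notations and Log-Concave Measures

We may assume $b\le T$, since otherwise the trivial bound $3T\le Cm/q_1$ suffices. Put $N=\lceil T/b\rceil$. For the analysis, continue the algorithm with zero losses until the end of block $N+1$. Let $\mathcal F_n$ be the history before block $n$, including $a_n$ and $p_n$.

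Write $\kappa=\alpha\Gamma$. The parameters satisfy

$$\nu\le3\Big(1+\frac m{q_1q_2}\Big),\qquad \nu b\le\frac{41m}{q_1},\qquad \eta\sigma^2=\frac2\lambda,\qquad r=\frac{C'\nu^{3/2}b\sqrt m\,\ell^{5/2}}\lambda, \tag{5}$$

where $C'=10\sqrt2\,C_0C_1C_2$. Choosing $C_3$ large therefore makes $r$ smaller than any given universal constant. In particular, $\kappa\le r\le1/100$.

For a covariance $\Sigma$, write $|v|_\Sigma=(v^\top\Sigma v)^{1/2}$, and let $[\cdot]_\Sigma$ be its dual norm. A function $h$ has *size at most $s$ for $\Sigma$* if there are finitely many vectors $v_i$ such that

$$|h(u)-h(u')|\le\sum_i|\langle v_i,u-u'\rangle|\quad(u,u'\in\mathcal X),\qquad\sum_i|v_i|_\Sigma\le s.$$

**Lemma 1.** *Let $X$ have a log-concave density $\mu\propto e^{-\Phi}$ on $\mathcal X$, with mean $a$ and covariance $\Sigma$.*

1. *$\mathcal X$ contains $\{x:[x-a]_\Sigma\le1/e\}$, and $\mathbb E\langle v,X-a\rangle_+\ge|v|_\Sigma/8$ for every $v$.*
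2. *If $\Phi$ is $\rho$-strongly convex, then $|v|_\Sigma^2\le\|v\|_*^2/\rho$.*
3. *If $h$ has size at most $s\le c$, then $-\log\mathbb Ee^{-h(X)}\ge\mathbb Eh(X)-Cs^2$. The mean $a'$ and covariance $\Sigma'$ of $\mu'\propto\mu e^{-h}$ satisfy $[a'-a]_\Sigma\le Cs$ and $e^{-Cs}\Sigma\preceq\Sigma'\preceq e^{Cs}\Sigma$.*

**Proof:** The variable $Y=\langle v,X-a\rangle/|v|_\Sigma$ is log-concave, with mean zero and variance one. Such a variable has density at most 1, satisfies $\Pr(Y\ge0)\ge1/e$, and has $\|Y\|_{L^p}\le Cp$ for $p\ge1$ (Lovász and Vempala, 2007, Sec. 5). Hence its support reaches $1/e$, and $\mathbb EY_+=\frac12\mathbb E|Y|\ge1/8$. Comparing support functions completes part 1.

If $\|v\|_*=1$, then $\Phi-\frac\rho2\langle v,\cdot\rangle^2$ is convex. By Prékopa's theorem, the density of $\langle v,X\rangle$ is $e^{-\rho y^2/2}$ times a log-concave function. Its variance is at most $1/\rho$ (Brascamp and Lieb, 1976). This proves part 2.

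For part 3, let $W=h(X)-\mathbb Eh(X)$. The moment bound gives $\|W\|_{L^p}\le Cps$. Expanding the exponential yields

$$1\le\mathbb Ee^{-W}\le1+Cs^2,\qquad\|d\mu'/d\mu-1\|_{L^2(\mu)}\le Cs.$$

By Cauchy–Schwarz, passing from $\mu$ to $\mu'$ changes $\mathbb EY$ and $\mathbb EY^2$ by at most $Cs$, for every $v$. ∎

The third safeguard makes $-\log\mu_n$ strongly convex with parameter $\eta\lambda/2$. Consequently, on every trajectory,

$$|v|_n\le\sigma\|v\|_*,\qquad\|x\|\le\sigma[x]_n,\qquad\mathcal E_n\subset\operatorname{int}\mathcal X. \tag{6}$$

### 7.2 Estimates, Stability and Safeguards

**Lemma 2.** *Given $\mathcal F_n$, the estimates $\hat g_t$, $t\in I_n$, are independent with means $g_t$. Each partial sum has $|\cdot|_n$-norm at most $\Gamma/2$, except with probability $(3mT)^{-4}$. Moreover,*

$$\mathbb E\big[|\hat G_n|_n^2\mid\mathcal F_{n+1}\big]\le5\nu|G_n|_n^2,\qquad\mathbb E[\hat G_n\mid\mathcal F_{n+1}]=\theta_nG_n,\quad|1-\theta_n|\le1/T.$$

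**Proof:** Multiply gradients by $\Sigma_n^{1/2}$. A sketch then becomes $(5m/q_1)Pv$, where $P$ is a uniformly random orthogonal projection of rank $q_1$.

Take at most $b$ vectors $v_i$ with $\|v_i\|_2\le v_{\max}$. Independently for each $i$, let $\xi_i$ be a sketch of $v_i$ with probability $1/5$, and zero otherwise. Then $\mathbb E\xi_i=v_i$ and $\mathbb E\|\xi_i\|_2^2=5(m/q_1)\|v_i\|_2^2$. Therefore

$$\mathbb E\Big\|\sum_i\xi_i\Big\|_2^2\le5\nu b^2v_{\max}^2.$$

For $p\ge2$, concentration on the sphere bounds the $L^p$ norm of $\|\xi_i\|_2$ by $C\sqrt{pm/q_1}\,v_{\max}$. Symmetrization and the Khintchine–Kahane inequality give

$$\Big(\mathbb E\Big\|\sum_i\xi_i\Big\|_2^p\Big)^{1/p}\le\big(b+Cp\sqrt{bm/q_1}\big)v_{\max}\le Cp\sqrt\nu\,b\,v_{\max}.$$

If $v_{\max}\le\sigma$, Markov's inequality with $p=4\ell$ gives the stated tail bound for large $C_1$.

Apply these facts first to the vectors $g_t$, and then to $b$ copies of $G_n/b$. Radial projection does not increase the second moment. In the transformed coordinates, the law of $\hat G_n$ is invariant under all orthogonal maps fixing $G_n$. Its mean is therefore a multiple $\theta_nG_n$. Cauchy–Schwarz gives $|1-\theta_n|\le\sqrt{5\nu}\,(3mT)^{-2}\le1/T$. ∎

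The kink term has size at most $\varsigma_n$ for $\Sigma_n$, where

$$\varsigma_n=\frac{b\chi_n}\pi|\delta_n|_n\ \text{ in case (3)},\qquad\varsigma_n=C\gamma bm^2\sigma\ \text{ in case (4)}. \tag{7}$$

The second formula uses $|\delta_{n,i}|\le2$, $|\omega_i|\le6m$ and (6). In both cases, $|K_n|\le Cb$ and $\varsigma_n\le Cb\sigma\le\Gamma$. Thus $h_n$ has size at most

$$s_n=|\hat G_n|_n+\varsigma_n,\qquad\text{with }\eta s_n\le2\kappa.$$

Put $s_0=0$. Induction and Lemma 1(3) give

$$e^{-C\kappa}\Sigma_n\preceq\Sigma_{n+1}\preceq e^{C\kappa}\Sigma_n,\qquad[a_{n+1}-a_n]_n\le C\eta s_{n-1}\le C\kappa. \tag{8}$$

Indeed, the case $n=1$ is trivial. At each later step, consecutive local norms differ by a factor at most 2. Hence $h_{n-1}$ has size at most $2s_{n-1}$ for $\Sigma_n$, and the lemma applies. In particular, $a_{n-1}\in\mathcal E_n$, so every decision in block $n$ lies in $\mathcal E_n$.

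**Lemma 3.** *The probability that a safeguard is ever used is at most $C/T^2$.*

**Proof:** Outside an event of probability $C/T^2$, the following three statements hold.

First, all partial sums in Lemma 2 have norm at most $\Gamma/2$.

Second, the sequence $\tau_1,\tau_2,\dots$ contains no run of $\lceil5\ell\rceil$ rounds whose types are all 4 or 5. This follows from a union bound, since these types are independent and uniform.

Third, in case (4), let $u^\top H_nu$ be the quadratic part of $K_n$ before safeguards. Then $\|H_n\|_F\le C\gamma bm^2$ and

$$\mathbb E[H_n\mid\mathcal F_{n+1}]=\frac{\gamma b}6\delta_n\delta_n^\top\succ\!\!\!\!=0,$$

meaning that this conditional mean is positive semidefinite. A Hilbert-space martingale with $N$ increments bounded by $B$ has maximal norm exceeding $z$ with probability at most $2e^{-z^2/(2NB^2)}$ (Pinelis, 1994). Since $\|u\|_2^2\le m\|u\|^2$, we obtain for all $n$ and $u$

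$$\sum_{k\le n}u^\top H_ku\ge-C\gamma bm^3\sqrt{N\ell}\,\|u\|^2\ge-\frac\lambda8\|u\|^2.$$

The last step uses $Nb\le2T$, $\lambda\ge\sqrt T$, and a small $c_4$.

Suppose these statements hold and no safeguard has yet been used. The convexity test succeeds. In case (3) every $K_n$ is convex, and in case (4) the strong convexity of $\lambda\Psi/2$ dominates the last display.

Put $d_n=[p_n-a_n]_n$. By (8), every proposed decision in block $n$ is within local distance $d_n+C\kappa$ of $a_n$. Hence $d_{n+1}\le d_n+C\kappa$ as long as $d_n\le1$. If $\tau_n$ has type 1, 2 or 3, then $p_{n+1}$ is a recent anchor and $d_{n+1}\le C\kappa$. The bound on runs now shows that all these distances are at most $C\ell\kappa\le r/2$. Neither of the other safeguards is used. ∎

The terms below that safeguards can affect have total $L^2$ norm $O(T)$. Indeed, kink terms and their associated costs are $O(b)$ per block. Also, $\langle g_t,x_t-a_n\rangle$ has $L^2$ norm $O(1)$ before or after the safeguard, by (6) and the second moment bound above. Lemma 3 and Cauchy–Schwarz therefore allow us to disregard safeguards in expectations, at total cost $O(1)$.

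### 7.3 Proof of Theorem 1 with Directional Derivatives

**Step 1: decisions versus anchors.** Average the five possible decisions in round $t\in I_n$. Lemma 2 gives

$$\mathbb E[x_t-a_n\mid\mathcal F_n]=-\alpha\Sigma_n\sum_{s\in I_n,\,s<t}g_s.$$

Convexity and $x_t\in\mathcal E_n$ imply

$$f_t(x_t)-f_t(a_n)\le\langle g_t,x_t-a_n\rangle+r\,|\nabla f_t(x_t)-g_t|_n.$$

All $g_t$ in the block are $\mathcal F_n$-measurable, because the losses are fixed in advance. Apply (1), (6), and the uniform choice of $\tau_n$. We obtain

$$\mathbb E\sum_{n\le N}\sum_{t\in I_n}[f_t(x_t)-f_t(a_n)]\le\alpha\sigma^2T+\sum_{n\le N}\mathbb E\Big[rb|\delta_n|_n-\frac\alpha2|G_n|_n^2\Big]+C. \tag{9}$$

**Step 2: validity of the surrogates.** Fix $u\in\mathcal X$ and put $z=\langle\delta_n,u-x_{\tau_n}\rangle\in[-6,6]$. Given $\mathcal F_{n+1}$, the mean of (3) is $bz_+$. The mean of (4) is

$$\gamma bz(1+z/6)\le bz_+.$$

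Average over $\tau_n$, and use (2) and Lemma 2. Uniformly in $u$,

$$\mathbb E\sum_{n\le N}h_n(u)\le\mathbb E\sum_{n\le N}\sum_{t\in I_n}[f_t(u)-f_t(a_n)]+C. \tag{10}$$

**Step 3: exponential weights.** Define

$$M_n=-\eta^{-1}\log\mathbb E_{\mu_{n+1}}e^{-\eta h_n}.$$

Let $x^*$ minimize the cumulative loss, and let $U$ be uniform on $(1-1/T)x^*+\mathcal X/T$. Its relative entropy with respect to $\mu_1$ is at most $m\log T+\eta\lambda\le2\eta\lambda$. The normalizing constants telescope, so the Gibbs variational inequality gives

$$\sum_{n\le N}M_n\le\mathbb E_U\sum_{n\le N}h_n(U)+2\lambda. \tag{11}$$

In the other direction, Lemma 1(3) and (8) give

$$\begin{aligned}M_n&\ge\mathbb E_{\mu_{n+1}}K_n+\langle\hat G_n,a_{n+1}-a_n\rangle-C\eta s_n^2\\&\ge\mathbb E_{\mu_{n+1}}K_n-C\eta(s_ns_{n-1}+s_n^2).\end{aligned}$$

Summing, we have

$$\sum_{n\le N}M_n\ge\sum_{n\le N}\Big[\mathbb E_{\mu_{n+1}}K_n-C_0\eta\big(|\hat G_n|_n^2+\varsigma_n^2\big)\Big]. \tag{12}$$

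This fixes $C_0\ge1$, which depends only on the constants of Lemma 1.

Now combine (9)–(12), using $\sum_tf_t(U)\le\sum_tf_t(x^*)+3$. By Lemma 2,

$$C_0\eta\,\mathbb E|\hat G_n|_n^2\le\frac\alpha2\,\mathbb E|G_n|_n^2.$$

Thus the negative term in (9) cancels the cost of the block gradients. Also, $\alpha\sigma^2T=20C_0\nu T/\lambda\le C\lambda$. Therefore

$$\mathrm{Regret}_T\le C\lambda+\sum_{n\le N}\mathbb E\Delta_n,\qquad\Delta_n=rb|\delta_n|_n+C_0\eta\varsigma_n^2-\mathbb E_{\mu_{n+1}}K_n. \tag{13}$$

**Step 4: the hinge pays for the kinks.** Consider case (3). Unless a safeguard is used, $x_{\tau_n}\in\mathcal E_{n+1}$. Lemma 1(1) and (8) then give

$$\mathbb E_{\mu_{n+1}}\langle\delta_n,X-x_{\tau_n}\rangle_+\ge\Big(\frac18-r\Big)|\delta_n|_{n+1}\ge\frac{|\delta_n|_n}{20}.$$

Moreover, $C_0\eta\varsigma_n^2\le C_0\eta\Gamma\varsigma_n\le r\varsigma_n$ and $\mathbb E[\varsigma_n\mid\mathcal F_{n+1}]=b|\delta_n|_n$. It follows that

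$$\sum_{n\le N}\mathbb E\Delta_n\le\Big(2r-\frac1{20}\Big)b\sum_{n\le N}\mathbb E|\delta_n|_n+C\le C.$$

The regret is therefore $O(\lambda)$. If $q_1q_2\ge80m$, then $b=20d$ and $\nu\le21/20$. This proves part (b), and also part (a) whenever $b=20d$.

**Step 5: shorter windows.** In case (4), the conditional mean from Step 2 gives

$$\mathbb E\big[\mathbb E_{\mu_{n+1}}K_n\mid\mathcal F_{n+1}\big]\ge\gamma b\Big(-r|\delta_n|_{n+1}+\frac{|\delta_n|_{n+1}^2}6\Big).$$

By (5) and (7), $\eta\varsigma_n^2\le Cb/\lambda$. Using (8) and maximizing a quadratic, we find

$$\mathbb E[\Delta_n\mid\mathcal F_{n+1}]\le b\Big(2r|\delta_n|_n-\frac\gamma{24}|\delta_n|_n^2\Big)+\frac{Cb}\lambda\le\frac{24br^2}\gamma+\frac{Cb}\lambda.$$

Since $\lambda^2\ge\nu T$, (5) yields

$$Tr^2\le C(\nu b)^2m\ell^5\le Cm^3\ell^5/q_1^2. \tag{14}$$

Thus (13) is at most $C\lambda+Cm^7\ell^6$, which proves part (a) for $q_2\ge8$.

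If $q_2<8$, use no blocks and no kink terms. Play the mean $a_t$ and update immediately with $h_t(u)=\langle S_t(g_t)/5,u-a_t\rangle$. Take $\lambda=\sqrt{mT/q_1}+Cm^{3/2}\sqrt\ell/q_1$, keeping the formulas for $\eta$ and $\sigma$. The size of $\eta h_t$ is at most $\eta\sigma m/q_1\le c$. The estimate is unbiased, with local second moment at most $m\sigma^2/q_1$. Lemma 1(3) and the argument for (11) bound the regret by $2\lambda+CmT/(q_1\lambda)+3=O(\lambda)$. ∎

### 7.4 From Derivatives to Function Values

We use the fact that a convex function is almost linear near a random point, as in Lee et al. (2018).

Add an independent perturbation, uniform on the Euclidean ball of radius $\varepsilon$, to each anchor and each accepted type 5 point. Every decision is then one of at most $6T$ randomly perturbed points. Almost surely, every loss is differentiable at all of them. Define $g_t$, $G_n$ and $\delta_n$ at these points.

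Replace directional derivatives by difference quotients with step $\beta$. In case (3), also set $K_n=0$ if the measured $\delta_n$ has dual norm exceeding 3. The deterministic size bounds then persist. In particular,

$$4^{-n}\Sigma_1\preceq\Sigma_n\preceq4^n\Sigma_1.$$

All directions and sketch normalizations are therefore bounded independently of the losses. By Lemma 1(1), all queries are feasible for sufficiently small $\varepsilon$ and $\beta$.

Choose $Z$ so that every possible direction lies in $\mathcal Z=\operatorname{conv}\{\pm Ze_i\}$. For a loss $f$ and a perturbed point $x$, define

$$E(f,x)=\sup_{z\in\mathcal Z}\left[\frac{f(x+\beta z)-f(x)}\beta-\langle\nabla f(x),z\rangle\right].$$

The bracket is nonnegative and convex in $z$. Hence, almost surely,

$$E(f,x)\le\sum_{z=\pm Ze_i}\langle\nabla f(x+\beta z)-\nabla f(x),z\rangle.$$

Conditional on the center of the perturbation, the laws of $x$ and $x+\beta z$ are at total variation distance $O(\beta/\varepsilon)$. Gradients are bounded, so $\mathbb EE(f,x)=O(\beta/\varepsilon)$. In this subsection, implicit constants may depend on the known problem data, but not on the losses.

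Let $E_*$ be the largest of these errors over all losses and perturbed points. It is bounded and has mean $O(\beta/\varepsilon)$.

Along the actual trajectory, compare each computed estimate with the same formula evaluated using exact derivatives. The latter satisfies all conditional identities and tail bounds used above. The two versions of $\hat g_t$, $\hat G_n$, $K_n$ and $H_n$ differ by $O(E_*)$; for $\hat G_n$, this uses that radial projection is Lipschitz. The perturbations move anchors and decisions by $O(\varepsilon)$.

The safeguard tests in Lemma 3 were passed with a factor 2 to spare. For small $\varepsilon$, their failure probability therefore grows by at most $O(\beta/\varepsilon)$. Each expectation inequality in Sec. 7.3 changes by at most $O(\varepsilon+\sqrt{\beta/\varepsilon})$. Choose first $\varepsilon$ and then $\beta$ so that the total change is at most 1. The same argument applies to the variant for $q_2<8$. This completes the proof of Theorem 1. ∎

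### 7.5 Proof of Theorem 2

It suffices to prove the two terms separately.

**First term.** We use a van Trees argument (Gill and Levit, 1995). Let $\zeta,\xi_1,\dots,\xi_T$ be independent, with density $\rho(x)\propto(1-\|x\|_2^2)_+^2$. The score $J=\nabla\log\rho$ has mean zero, and a beta integral gives

$$I:=\mathbb E\|J(\xi_1)\|_2^2=2m(m+4)\le10m^2.$$

Set $k=\min\{m,(q_1+1)q_2\}$ and $\epsilon^2=\min\{1,m/(kT)\}$. Define

$$v_t=\epsilon\zeta+\xi_t,\qquad f_t(x)=\frac13\Big(\frac\epsilon2\|x\|_2^2-\langle v_t,x\rangle\Big).$$

These losses are 1-Lipschitz on the ball. Fix the learner's random seed. Since $x_t$ is chosen before any evaluation of $f_t$,

$$\mathbb E[f_t(x_t)-f_t(\zeta)]=\frac\epsilon6\,\mathbb E\|x_t-\zeta\|_2^2. \tag{15}$$

Each $v_s$ is measured in a subspace of dimension at most $k$. Let $P_s$ be the orthogonal projection onto it, and let $\mathcal H$ consist of $\zeta$ and the complete transcript. Every query is determined by earlier answers, and every answer concerns a single $\xi_s$. Hence, given $\mathcal H$, the $\xi_s$ are independent, and each is conditioned only on $P_s\xi_s$.

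Radial symmetry puts $\mathbb E[J(\xi_s)\mid\mathcal H]$ in the range of $P_s$. Furthermore, adaptively chosen orthonormal coordinates of a uniform vector on a sphere have the same law as fixed coordinates. Conditioning on $\zeta$, $\|\xi_s\|_2$ and the other noise vectors gives

$$\mathbb E\big\|\mathbb E[J(\xi_s)\mid\mathcal H]\big\|_2^2\le\mathbb E\|P_sJ(\xi_s)\|_2^2\le kI/m.$$

The scores are independent both before and after conditioning. The law of total variance therefore yields

$$\mathbb E\Big\|\mathbb E\Big[\sum_sJ(\xi_s)\,\Big|\,\mathcal H\Big]\Big\|_2^2=\sum_s\mathbb E\big\|\mathbb E[J(\xi_s)\mid\mathcal H]\big\|_2^2\le\frac{TkI}m.$$

The joint density of $(\zeta,v_1,\dots,v_T)$ is $\rho(\zeta)\prod_s\rho(v_s-\epsilon\zeta)$, and $x_t$ depends only on the $v_s$. Integration by parts in $\zeta$ gives

$$m=\mathbb E\Big\langle x_t-\zeta,\ J(\zeta)-\epsilon\sum_sJ(\xi_s)\Big\rangle.$$

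Condition on $\mathcal H$ and apply Cauchy–Schwarz. We obtain $m^2\le4I\,\mathbb E\|x_t-\zeta\|_2^2$. By (15), the expected regret is at least $\epsilon T/240$. Finally, $m/k\ge\frac13(1+m/(q_1q_2))$, which proves the first term.

**Second term.** We use the following result of Zhang et al. (2026, Theorem 5), also stated in Dorn et al. (2026, Theorem 3.3). There are universal $c,\epsilon_0,m_0>0$ with this property. For $m\ge m_0$ and $m^{-1/2}\le\epsilon\le\epsilon_0$, consider a randomized algorithm that finds an $\epsilon$-minimizer of every 1-Lipschitz convex function on the unit ball with probability at least $2/3$. It needs at least $cm/(\epsilon^2\log(3m))$ exact values.

Run the online algorithm with identical losses. Its first $T'\le T$ rounds use at most $2q_1T'$ distinct values. Each round's regret is nonnegative, so the average of those decisions has expected error at most $\mathrm{Regret}_T/T'$. Markov's inequality and the cited result imply

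$$\mathcal R_T\ge\frac\epsilon3\min\left\{T,\left\lfloor\frac{c'm}{q_1\epsilon^2\log(3m)}\right\rfloor\right\}.$$

Choose $\epsilon=\min\{\epsilon_0,\max\{m^{-1/2},\sqrt{m/(q_1T)}\}\}$. This gives the second term up to an additive constant. The first term shows that $\mathcal R_T\ge c$, which absorbs that constant and also covers bounded $m$. ∎

### 7.6 Proofs of Corollaries 1 and 2

For Corollary 1, take $\Psi(x)=\|x\|_2^2/2$. Part (a) follows directly from Theorems 1(a) and 2.

For part (b), combine Theorems 1(b) and 2 with the trivial bound $2T$ and the standard bound $C\sqrt{mT/q_1}$. The latter is attained by projected gradient descent with the estimate $(m/q_1)P\nabla f_t(x_t)$, whose second moment is at most $m/q_1$. It can be implemented on a slightly smaller ball as in Sec. 7.4.

For Corollary 2, the case $q_2<8$ is covered by Sec. 7.3. Otherwise, use the hinge (3) for every block length, with

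$$\delta_n=\nabla\psi(x_{\tau_n})-\nabla\psi(a_n),\qquad\chi_n=\pi=1.$$

This requires no measurements. Inequality (10) follows by applying (2) to $\psi$ and the tangent inequality to $f_t^0$. In Step 1, the smooth part adds at most

$$L_g\|x_t-a_n\|^2\le L_g\sigma^2r^2$$

per round, by (6). Step 4 is unchanged. In normalized units, (14) bounds the regret by $C\lambda+CL_gm^2\ell^4/q_1^2$. Apply (5) and undo the normalization. ∎
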